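\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BV}{\mathbb{V}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]

\title{Kernel Tests with Generalized Multivariate Signs:\\
A Corrected Limit Theorem and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The location of high-dimensional data can be tested by dividing each observation by a norm and averaging a kernel over all pairs. The main theorem of Majumdar and Chatterjee (2021) lists four cases for the limit law of this statistic. We show that the theorem is false as printed, even for Gaussian data, and give a short proof of a corrected version. The corrected theorem allows any dimension, scaling function and square-integrable kernel. It treats null and alternative together, under a Lindeberg condition that is automatic when the model is fixed. The proof applies one scalar replacement inequality twice, the second time to its own error term. We also recover the printed formulas, with a missing factor of four restored, under two additional conditions, neither of which can be dropped.
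\end{abstract}

\section{Introduction}

When the number of features exceeds the sample size, tests of location are often built from inner products of pairs of observations. Rescaling the observations beforehand limits the influence of outliers. Majumdar and Chatterjee \cite{MC} allow a general scaling function, and a general kernel $K$ in place of the inner product. Their main result \cite[Theorem 2]{MC} asserts that the gradient of $K$ on the diagonal decides whether the statistic has a Gaussian limit. Its proof is an outline, in which fifteen Taylor remainders are declared negligible.

Our aim was to prove that result more simply. \emph{It cannot be proved at its printed strength, because it is false.} In high dimensions two independent signs are typically close to orthogonal, so the behavior of $K$ on the diagonal need not say anything about the statistic. What we prove is a corrected theorem.

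\paragraph{Related work}
The Euclidean statistic was studied by Chen and Qin \cite{CQ} without scaling, and by Wang, Peng and Li \cite{WPL} with spatial signs. For a fixed kernel and distribution, the limit theory of U-statistics is classical \cite{Hoeffding}, \cite[Chapter 5]{Serfling}, and we claim no new conclusion there; see \cite{LLSSX} for sharp rates. Hall \cite{Hall} showed that a degenerate kernel which varies with the sample size can have a Gaussian limit.

The closest result is that of Huang, Liu, Duncan and Gandy \cite{HLDG}, who approximate U-statistics by Gaussian quadratic forms in arbitrary dimension. They assume moments of an order above two, and a series expansion of the kernel that converges in the corresponding norm. Their proof truncates this series, performs a Lindeberg replacement, estimates the moments of the errors, and finishes with the Carbery--Wright inequality. The method is extended to approximately polynomial statistics in \cite{HAO}. Zhao and Feng \cite{ZF} treat spatial signs with the linear kernel, using replacement and fourth moments.

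The replacement method is Lindeberg's \cite{Lindeberg}, and invariance principles for quadratic and multilinear forms go back to \cite{Rotar, MOO}. We discard the diagonal of the Gaussian form as in \cite{HLDG, ZF}. We rule out atoms through the characteristic function, which Choudhary and Kuchibhotla \cite{CK} use for much finer estimates.

\paragraph{Our contributions}
\begin{itemize}[leftmargin=*]
\setlength\itemsep{0em}
\item We give counterexamples to each case of the printed theorem (Proposition~\ref{prop:false}).

\item We prove a corrected theorem (Theorem~\ref{thm:main}). The simplification is to bound the Taylor error by a function $\psi$ that is itself an admissible test function. The inequality that performs the replacement then also estimates its cost, which is usually the job of a Rosenthal-type inequality. We have not seen the argument arranged in this way before. It needs no truncation, no moments above the second, no derivatives of $K$ and no Carbery--Wright inequality, and it quotes no limit theorem for U-statistics. Unlike \cite{HLDG}, we give no rate in Kolmogorov distance; none is claimed in \cite{MC}.

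\item We give conditions under which the printed parameters are the right ones (Theorem~\ref{thm:param}), and verify them for linear and polynomial kernels with Gaussian data.
\end{itemize}

Section~\ref{sec:euclid} fixes the notation and treats the inner product. Section~\ref{sec:kernel} treats general kernels. All proofs are in the Appendix, beginning with that of the main theorem.

\section{Euclidean Test Statistic}
\label{sec:euclid}

We write $|\cdot|_k$ for the $\ell_k$ norm, $|\cdot|=|\cdot|_2$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The operator and Frobenius norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_F$. The variables $G,G_1,G_2,\dots$ are independent standard normals. The constants $c,C>0$ do not depend on $n$ or $p$, and may change from line to line. Limits are taken as $n\to\infty$, and every other object may depend on $n$. We write
\[
A_n\approx B_n\quad\text{if}\quad \sup_t\bigl|\BP(A_n\le t)-\BP(B_n\le t)\bigr|\to0 .
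\]
This relation is unchanged when both sides are shifted and rescaled in the same way.

\paragraph{Formulation}
Let $X_1,\dots,X_n$ be iid in $\BR^p$. For a measurable $D:\BR^p\to[0,\infty)$ and a threshold $\epsilon_n\ge0$, the generalized signs are
\[
S_i=\frac{X_i}{D(X_i)}\,\mathcal I_{\{D(X_i)>\epsilon_n\}} .
\]
When the moments exist, put $\mu=\BE X_1$, $\Sigma=\BV X_1$, $\Delta=\BE D(X_1)$ and $Z_i=\Sigma^{-1/2}(X_i-\mu)$. The null hypothesis is $H_0:\mu=0$.

In \cite{MC}, $\epsilon_n=n^{-8/p}$, the density of $X_1$ is bounded near the origin, and $\{D\le\epsilon\}\subseteq\{|x|_1\le C_0\epsilon\}$ for small $\epsilon$. The eigenvalues of $\Sigma$ lie in $(C^{-1},C)$, and
\begin{equation}\label{eq:MCmom}
\BE|X_1|^8=O(p),\qquad \BE\bigl(D(X_1)-\Delta\bigr)^8|X_1|^8=O(p).
\end{equation}
Taken literally, these conditions force $p$ to be bounded, since $(p/C)^4\le(\BE|X_1|^2)^4\le\BE|X_1|^8$. Growing dimension was evidently intended, and becomes possible if $O(p)$ is replaced by $O(p^4)$. Our counterexamples cover both readings. Our theorems do not assume \eqref{eq:MCmom}.

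\paragraph{Generalized sign test}
The Euclidean statistic
\[
T_{D,n}=\binom n2^{-1}\sum_{i<j}S_i^TS_j
\]
estimates $|\BE S_1|^2$, which need not vanish under $H_0$. For instance, if $p=1$, $D(x)=|x|$ and $X_1+1$ is standard exponential, then $T_{D,n}\to(1-2/e)^2$ in probability. The appropriate null condition is $\BE S_1=0$. It holds when $D$ is a norm and $X_1$ is symmetric about the origin.

\begin{Theorem}\label{thm:euclid}
Let $\BE S_1=0$, and let $\Omega=\BV S_1\ne0$ have eigenvalues $\omega_k$. Suppose that $\|\Omega\|_{\op}\le Cp^{-1}\tr\Omega$, $\BE|S_1|^4\le C(\tr\Omega)^2$ and $p=o(n^2)$. Then
\[
nT_{D,n}\approx\sum_{k=1}^p\omega_k(G_k^2-1).
\]
If also $p\to\infty$, the standardized statistic converges in law to $N(0,1)$.
\end{Theorem}

\section{Kernel tests based on generalized signs}
\label{sec:kernel}

For a symmetric kernel $K:\BR^p\times\BR^p\to\BR$, the statistic is
\[
T_{K,n}=\binom n2^{-1}\sum_{i<j}K(S_i,S_j)-K(0,0).
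\]

\subsection{The printed theorem}
Let $K$ be twice continuously differentiable, with $K_1=\partial K/\partial x$ and $K_{11}=\partial^2K/\partial x\,\partial y$, and let $\Delta=O(a_p)$. Under $H_0$, the claims of \cite[Theorem 2]{MC} are as follows.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Case & Hypothesis & Claim\\\midrule
($i$) & $K_1(x,x)\ne0$ for all $x$ & $a_pn^{1/2}T_{K,n}\leadsto N(0,K_1^T(0,0)\Sigma K_1(0,0))$\\
($ii$) & $K_1(x,x)\ne0$ for $x\ne0$, and $K(0,0)=0$ & $a_p^2nT_{K,n}$ has a non-Gaussian limit\\
($iii$) & $K_1(x,x)=0$ for $x\ne0$, and $K(0,0)\ne0$ & as in ($i$)\\
($iv$) & $K_1(x,x)=0$ for all $x$ & as in ($ii$)\\\bottomrule
\end{tabular}
\end{center}
Under alternatives the limit is said to be Gaussian in ($i$) and ($ii$), and non-Gaussian otherwise. With $\nu=\mu/\Delta$, the claimed Gaussian variance is $K_1^T(\nu,\nu)\Sigma K_1(\nu,\nu)$, and the shifts on the two scales are
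\[
\delta_1=a_pn^{1/2}[K(\nu,\nu)-K(0,0)],\qquad \delta_2=a_p^2n[K(\nu,\nu)-K(0,0)].
\]
In ($ii$) and ($iii$), $K(0,0)$ may be a misprint for $K_1(0,0)$. On that reading ($iii$) is empty by continuity. Our example for ($ii$) satisfies both readings.

\begin{Proposition}\label{prop:false}
Let $X_1\sim N(0,\BI_p)$ with $p\ge2$, let $D(x)=|x|$ and $\epsilon_n\le n^{-8/p}$, and let $w$ be a unit vector.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Fix $p$, so that all assumptions of \cite{MC} hold. The positive semidefinite kernels
\[
e^{w^T(x+y)},\qquad (1+x^Ty)^2-1,\qquad e^{-|x-y|^2}
\]
belong respectively to case ($i$), case ($ii$), and both ($iii$) and ($iv$). For each of them, $T_{K,n}$ converges in probability to a nonzero constant. Both scaled statistics therefore diverge.

\item Let $p$ depend on $n$ in any way, and let $K$ be a kernel from (a). Then $\widetilde K=K+|x-y|^2$ belongs to the same cases as $K$, but $T_{\widetilde K,n}-T_{K,n}\to2$ in probability. The claims cannot hold for both kernels.

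\item Fix $p$. For $\rho\in\BR$, the kernel $K=(\rho+|x-y|^2)\,w^T(x+y)$ has $K_1(x,x)=\rho w$, $\BE T_{K,n}=0$ and
\[
n^{1/2}T_{K,n}\leadsto N\bigl(0,\,4(\rho+2-2/p)^2/p\bigr).
\]
\end{enumerate}
\end{Proposition}

Part (c) shows that recentering does not repair the theorem. The choice $\rho=0$ gives a nondegenerate statistic in case ($iv$), and $\rho=2/p-2$ gives a degenerate one in case ($i$). The criterion that separates the cases has to change as well.

\subsection{One-sample test}
Assume only that $K$ is symmetric and measurable, with $0<\BV K(S_1,S_2)<\infty$. In place of the value and derivatives of $K$ at $(\nu,\nu)$ we use the Hoeffding projections
\begin{gather*}
\theta=\BE K(S_1,S_2)-K(0,0),\qquad g(x)=\BE K(x,S_2)-\BE K(S_1,S_2),\\
h(x,y)=K(x,y)-g(x)-g(y)-\BE K(S_1,S_2).
\end{gather*}
Since $g$ is centered and $h$ is centered in each argument, the terms of
\begin{equation}\label{eq:hoeff}
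T_{K,n}-\theta=\frac2n\sum_ig(S_i)+\binom n2^{-1}\sum_{i<j}h(S_i,S_j)
\end{equation}
are orthogonal. Hence $\BV K(S_1,S_2)=2\|g\|_2^2+\|h\|_2^2$, and
\begin{equation}\label{eq:var}
\sigma^2:=\BV T_{K,n}=\frac4n\|g\|_2^2+\binom n2^{-1}\|h\|_2^2\le\frac2n\BV K(S_1,S_2).
\end{equation}
By the spectral theorem for symmetric Hilbert--Schmidt operators, the centered square-integrable functions of $S_1$ have an orthonormal basis $\{\phi_k\}$ such that $h(x,y)=\sum_k\lambda_k\phi_k(x)\phi_k(y)$ in $L^2$. Write $g=\sum_k\gamma_k\phi_k$.

The standardized summands in \eqref{eq:hoeff}, and the combined size of those involving one observation, are
\[
a=\frac{2g}{n\sigma},\qquad b=\binom n2^{-1}\frac h\sigma,\qquad r(x)=\bigl(a(x)^2+(n-1)\BE b(x,S_2)^2\bigr)^{1/2}.
\]
Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(u)=\min(|u|,1)$. It is even, increases on $[0,\infty)$, and is at most $\min(u^2,|u|^3)$. Our Lindeberg quantity is
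\[
L_n=n\,\BE\psi\bigl(r(S_1)\bigr)+\binom n2\BE\psi\bigl(b(S_1,S_2)\bigr).
\]
The main theorem applies to any distribution, null or alternative.

\begin{Theorem}\label{thm:main}
If $L_n\to0$, then
\begin{equation}\label{eq:main}
T_{K,n}-\theta\approx W_n:=\frac2{\sqrt n}\sum_k\gamma_kG_k+\frac1{n-1}\sum_k\lambda_k(G_k^2-1),
\end{equation}
and this remains true when $o_P(\sigma)$ is added to either side. In particular:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\|h\|_2^2=o(n\|g\|_2^2)$, then $n^{1/2}(T_{K,n}-\theta)\approx N(0,4\|g\|_2^2)$.
\item If $n\|g\|_2^2=o(\|h\|_2^2)$, then $n(T_{K,n}-\theta)\approx\sum_k\lambda_k(G_k^2-1)$.
\item If $\max_k|\lambda_k|/(n\sigma)\to0$, then $(T_{K,n}-\theta)/\sigma\leadsto N(0,1)$. If this ratio stays away from zero, no subsequential limit is Gaussian.
\end{enumerate}
The condition $L_n\to0$ holds whenever
\begin{equation}\label{eq:UI}
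\frac{g(S_1)^2}{\|g\|_2^2}\quad\text{and}\quad\frac{h(S_1,S_2)^2}{\BV K(S_1,S_2)}\quad\text{are uniformly integrable in $n$}\qquad(0/0:=0).
\end{equation}
\end{Theorem}

Condition \eqref{eq:UI} follows from Assumption 1 of \cite{HLDG}. It is automatic when $K$ and the law of $S_1$ do not depend on $n$.

To recover four cases, fix $p$, $D$, $K$ and a distribution that satisfies the assumptions of \cite{MC}. Then $\BP(D(X_1)\le\epsilon_n)=O(\epsilon_n^p)=O(n^{-8})$, so we may set $\epsilon_n=0$. If $D$ is a norm and $K$ is continuous, then $K(S_1,S_2)$ is bounded, so square integrability is automatic too. Theorem~\ref{thm:main} gives
\begin{align*}
a_pn^{1/2}(T_{K,n}-\theta)&\leadsto N(0,4a_p^2\|g\|_2^2)&&\text{if }g\ne0,\\
a_p^2n(T_{K,n}-\theta)&\leadsto a_p^2\sum_k\lambda_k(G_k^2-1),\ \text{which is not Gaussian,}&&\text{if }g=0 .
\end{align*}
The printed pattern of Gaussian and non-Gaussian limits is thus correct once the cases are redefined: $g$ vanishes ($i$) under neither hypothesis, ($ii$) under the null only, ($iii$) under the alternative only, ($iv$) under both.

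\subsection{The printed parameters}
Now let $K$ be twice continuously differentiable. Put $v=K_1(\nu,\nu)$ and $B=K_{11}(\nu,\nu)$, a symmetric matrix. Define
\[
K^\circ(x,y)=K(\nu,\nu)+v^T(x+y-2\nu)+(x-\nu)^TB(y-\nu),\qquad
\tau^2=\frac{4v^T\Sigma v}{n\Delta^2}+\frac{2\tr(B\Sigma B\Sigma)}{n(n-1)\Delta^4}.
\]
Suppose that $\tau>0$, and consider the following conditions.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item The eigenvalues of $\Sigma$ lie in $(C^{-1},C)$, and $\BE|w^TZ_1|^3\le C$ for all unit vectors $w$.
\item $\kappa:=\sup_{|w|=1}\|w^T(\Delta S_1-X_1)\|_2=o(n^{-1/2})$.
\item $\BE|K(S_1,S_2)-K^\circ(S_1,S_2)|=o(\tau)$.
\end{enumerate}
Condition (A1) follows from the literal assumptions of \cite{MC}, and it permits any growth of $p$. Conditions (A2) and (A3) are additional.

\begin{Theorem}\label{thm:param}
Assume (A1)--(A3), take $a_p=\Delta$, and let $\Gamma\sim N(0,\Sigma)$. Then
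\begin{equation}\label{eq:param}
T_{K,n}\approx K(\nu,\nu)-K(0,0)+\frac{2v^T\Gamma}{\Delta\sqrt n}+\frac{\Gamma^TB\Gamma-\tr(B\Sigma)}{\Delta^2n}.
\end{equation}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\|B\|_F=o(\Delta\sqrt n\,|v|)$, then $a_pn^{1/2}T_{K,n}\approx N(\delta_1,4v^T\Sigma v)$.
\item If $v=0$, then $a_p^2nT_{K,n}-\delta_2\approx\Gamma^TB\Gamma-\tr(B\Sigma)$.
\item If $\|B\|_{\op}=o(\|B\|_F)$, then $T_{K,n}\approx N(K(\nu,\nu)-K(0,0),\tau^2)$.
\end{enumerate}
\end{Theorem}

Part (a) is the printed Gaussian limit, with its variance multiplied by four. Part (b) identifies the limit that \cite{MC} leaves unspecified.

In the next two examples, $X_1\sim N(\mu,\Sigma)$ with eigenvalues as in (A1), $D$ is the $\ell_1$ or $\ell_2$ norm, $\epsilon_n\le1$, and $n(1+|\mu|^2)=o(p)$. Conditions (A1) and (A2) then hold.

\begin{Example}[Linear kernel]\label{ex:lin}
For $K(x,y)=x^Ty$ we have $K^\circ=K$, $v=\nu$ and $B=\BI_p$. Part (c) gives
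\[
\Delta^2T_{K,n}\approx N\Bigl(|\mu|^2,\ \frac{4\mu^T\Sigma\mu}n+\frac{2\tr(\Sigma^2)}{n(n-1)}\Bigr).
\]
The limit is Gaussian under the null as well, in line with \cite{CQ,WPL}.
\end{Example}

\begin{Example}[Polynomial kernel]\label{ex:poly}
Let $K(x,y)=(x^Ty+a_0)^{b_0}$, with $a_0>0$ and the integer $b_0\ge1$ fixed. Then (A3) holds if $n\sqrt p=o(\Delta^2)$. This is automatic for the $\ell_1$ norm. For the $\ell_2$ norm it holds when $n=o(\sqrt p)$.
\end{Example}

Neither additional condition can be dropped. The exponential example of Section~\ref{sec:euclid} satisfies (A1) and (A3), and violates \eqref{eq:param}. Standard Gaussian data with $D(x)=|x|$, $n=o(p)$ and $K=x^Ty+|x-y|^2$ satisfy (A1) and (A2). There $T_{K,n}\to2$ in probability, while the right side of \eqref{eq:param} tends to zero.

\section{Conclusion}
The limit law of a kernel sign statistic is governed by the projections of the kernel under the law of the signs. Its derivatives on the diagonal give the same answer only under further conditions. Once the theorem is stated in terms of projections, a single replacement argument covers all its cases. The counterexamples do not affect the level of the sign-flip calibration in \cite{MC} when the null distribution is symmetric about the origin. We have not treated the two-sample theorem of that paper.

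\begin{thebibliography}{99}
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CQ} S.~X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. {\em Ann. Statist.}, 38(2):808--835, 2010.

\bibitem{CK} A.~Choudhary and A.~K. Kuchibhotla. On the L\'evy concentration function of Gaussian quadratic forms with applications to second order U-statistics. {\em arXiv:2606.25441}, 2026.

\bibitem{Hall} P.~Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\em J. Multivariate Anal.}, 14(1):1--16, 1984.

\bibitem{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. {\em Ann. Math. Statist.}, 19(3):293--325, 1948.

\bibitem{HAO} K.~H. Huang, M.~Austern, and P.~Orbanz. Gaussian universality for approximately polynomial functions of high-dimensional data. {\em arXiv:2403.10711}, 2024.

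\bibitem{HLDG} K.~H. Huang, X.~Liu, A.~B. Duncan, and A.~Gandy. A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. In {\em Conference on Learning Theory}, 2023. arXiv:2302.05686.

\bibitem{Lindeberg} J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. {\em Math. Z.}, 15:211--225, 1922.

\bibitem{LLSSX} C.~Liu, S.-H. Liu, Q.-M. Shao, H.~Shi, and J.-Y. Xu. Berry--Esseen bounds for degenerate U-statistics. {\em arXiv:2612.30656}, 2026.

\bibitem{MC} S.~Majumdar and S.~Chatterjee. Generalized multivariate signs for nonparametric hypothesis testing in high dimensions. {\em arXiv:2107.01103}, 2021.

\bibitem{MOO} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. {\em Ann. of Math.}, 171(1):295--341, 2010.

\bibitem{Rotar} V.~I. Rotar'. Some limit theorems for polynomials of second order. {\em Teor. Veroyatnost. i Primenen.}, 18(3):527--534, 1973.

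\bibitem{Serfling} R.~J. Serfling. {\em Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

\bibitem{WPL} L.~Wang, B.~Peng, and R.~Li. A high-dimensional nonparametric multivariate test for mean vector. {\em J. Amer. Statist. Assoc.}, 110(512):1658--1669, 2015.

\bibitem{ZF} P.~Zhao and L.~Feng. Note on high dimensional spatial-sign test for one sample problem. {\em arXiv:2601.08736}, 2026.
\end{thebibliography}

\section*{Appendix}
\appendix
\section{Proofs of theoretical results}

Call $f\in C^2(\BR)$ \emph{admissible} if $|f''(u)-f''(u')|\le\min(|u-u'|,1)$ for all $u,u'$. Such a function grows at most quadratically. The function $\psi$ is admissible. From
\[
\psi(u)=u^2\int_0^1(1-t)\min(t|u|,1)\,dt
\]
we also get
\begin{equation}\label{eq:scale}
\psi(yu)\le\max(y^2,|y|^3)\,\psi(u)\qquad(y,u\in\BR).
\end{equation}

\begin{Lemma}\label{lem:swap}
Let $Y$ have mean zero and variance $s^2<\infty$. For every admissible $f$ and every $z\in\BR$,
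\[
|\BE f(z+Y)-\BE f(z+sG)|\le4\,\BE\psi(Y).
\]
\end{Lemma}

\begin{proof}
The second-order Taylor remainder of $f(z+u)$ is $u^2\int_0^1(1-t)[f''(z+tu)-f''(z)]\,dt$, whose absolute value is at most $\psi(u)$. The first two moments of $Y$ and $sG$ agree, so the left side is at most $\BE\psi(Y)+\BE\psi(sG)$. By \eqref{eq:scale}, $\BE\psi(sG)\le(1+\BE|G|^3)\psi(s)\le3\psi(s)$. The map $y\mapsto\psi(\sqrt y)$ is convex, since its derivative $\frac12\int_0^1\min(t\sqrt y,1)\,dt$ increases. Jensen's inequality gives $\psi(s)\le\BE\psi(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $a=\sum_k\alpha_k\phi_k$ and $b(x,y)=\sum_k\beta_k\phi_k(x)\phi_k(y)$, so that $n|\alpha|^2+\binom n2|\beta|^2=1$.

\medskip\noindent\emph{Step 1: two uses of the lemma.}
Let $G_{jk}$ be independent standard normals, independent of the data. For $0\le i\le n$ put
\[
V_i=\sum_j\sum_k\alpha_k\xi_{jk}+\sum_{j<l}\sum_k\beta_k\xi_{jk}\xi_{lk},\qquad
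\xi_{jk}=\begin{cases}\phi_k(S_j),&j\le i,\\ G_{jk},&j>i.\end{cases}
\]
Each series in $k$ has orthogonal terms and converges in $L^2$. By \eqref{eq:hoeff}, $V_n=(T_{K,n}-\theta)/\sigma$.

The variables $V_i$ and $V_{i-1}$ differ only in the row $(\xi_{ik})_k$. Given the other rows, both have the form $z+\sum_kc_k\xi_{ik}$, with the same $z$ and the same $c_k=\alpha_k+\beta_k\sum_{j\ne i}\xi_{jk}$. Here $\sum_kc_k^2$ has finite expectation, so it is almost surely finite. For either choice of the row, $\sum_kc_k\xi_{ik}$ has conditional mean zero and variance $\sum_kc_k^2$. For the Gaussian row it is conditionally normal. For admissible $f$, Lemma~\ref{lem:swap} therefore gives
\[
|\BE f(V_i)-\BE f(V_{i-1})|\le4\,\BE\psi(Y_i),\qquad
Y_i=a(S_i)+\sum_{j<i}b(S_i,S_j)+\sum_{j>i}\sum_k\beta_k\phi_k(S_i)G_{jk}.
\]

Now condition on $S_i=x$ instead. For almost every $x$, the $n-1$ terms of $Y_i$ indexed by $j$ are independent and centered, with common variance $s(x)^2=\sum_k\beta_k^2\phi_k(x)^2=\BE b(x,S_2)^2$. Those with $j>i$ are normal. Replace the other $i-1$ by normals, one at a time, using Lemma~\ref{lem:swap} with $f=\psi$. This gives
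\[
\BE[\psi(Y_i)\mid S_i=x]\le\BE\psi\bigl(a(x)+\sqrt{n-1}\,s(x)G\bigr)+4(i-1)\,\BE\psi\bigl(b(x,S_2)\bigr).
\]
By Cauchy--Schwarz, $|a(x)+\sqrt{n-1}\,s(x)G|\le r(x)\sqrt{1+G^2}$. By \eqref{eq:scale} and $\BE(1+G^2)^{3/2}\le6^{3/4}<4$, the first term on the right is at most $4\psi(r(x))$. Summing over $i$, we obtain
\begin{equation}\label{eq:key}
|\BE f(V_n)-\BE f(V_0)|\le16L_n .
\end{equation}

\medskip\noindent\emph{Step 2: the Gaussian form.}
Realize $W_n$ with $G_k=n^{-1/2}\sum_jG_{jk}$, and put $\zeta_k=\sqrt n\,\alpha_k$ and $\eta_k=n\beta_k/2$. Then
\[
Q_n:=\frac{W_n}\sigma=\sum_k\bigl[\zeta_kG_k+\eta_k(G_k^2-1)\bigr]=V_0+\frac12\sum_{j,k}\beta_k(G_{jk}^2-1).
\]
The last term has variance $n|\beta|^2/2\le1/(n-1)$. Also $\BV Q_n=|\zeta|^2+2|\eta|^2\in[1,n/(n-1)]$. For fixed $t$, the functions $\cos(tu)$ and $\sin(tu)$ are multiples of admissible functions of $u$. So \eqref{eq:key} yields $\BE e^{\ii tV_n}-\BE e^{\ii tQ_n}\to0$.

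\medskip\noindent\emph{Step 3: distribution functions.}
A Gaussian integral gives
\begin{equation}\label{eq:cf}
\BE e^{\ii tQ_n}=\prod_k\frac{e^{-\ii t\eta_k}}{\sqrt{1-2\ii t\eta_k}}\exp\Bigl(-\frac{t^2\zeta_k^2}{2(1-2\ii t\eta_k)}\Bigr).
\end{equation}
With $M=1+4t^2|\eta|^2$, it follows that
\[
|\BE e^{\ii tQ_n}|^{-4}=\prod_k(1+4t^2\eta_k^2)\exp\Bigl(\frac{2t^2\zeta_k^2}{1+4t^2\eta_k^2}\Bigr)
\ge Me^{2t^2|\zeta|^2/M}\ge M+2t^2|\zeta|^2\ge1+2t^2 .
\]
By tightness, every subsequence has a further subsequence along which $Q_n$ converges in law. The characteristic function of the limit vanishes at infinity, so the limit has no atoms. By Step 2, $V_n$ has the same limit, and so do $V_n+o_P(1)$ and $Q_n+o_P(1)$. Convergence to a continuous distribution function is uniform. This proves \eqref{eq:main} and its stability under $o_P(\sigma)$.

\medskip\noindent\emph{The remaining assertions.}
In (a) the quadratic part of $W_n$ is $o_P(\sigma)$, and in (b) the linear part is. Replacing $n-1$ by $n$ also changes $W_n$ by $o_P(\sigma)$.

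For (c), note that $\eta_k=\lambda_k/((n-1)\sigma)$. If $\max_k|\eta_k|\to0$, the $k$th factor of \eqref{eq:cf} has logarithm $-\frac12t^2(\zeta_k^2+2\eta_k^2)(1+o(1))$ uniformly in $k$, so the product tends to $e^{-t^2/2}$. If $\max_k|\eta_k|\ge c$, split off a term that attains the maximum and pass to a further subsequence. Any limit then has the form $\zeta_*G+\eta_*(G^2-1)+R$, with $\eta_*\ne0$ and $R$ independent of $G$. Its moment generating function is infinite at $1/\eta_*$, so it is not Gaussian.

Finally, put $\bar b=\binom n2^{1/2}b(S_1,S_2)$ and $\bar r=\sqrt n\,r(S_1)$. By the formula for $\sigma^2$,
\[
\bar b^2\le\frac{h(S_1,S_2)^2}{\BV K(S_1,S_2)},\qquad \bar r^2\le\frac{g(S_1)^2}{\|g\|_2^2}+2\,\BE[\bar b^2\mid S_1].
\]
Under \eqref{eq:UI} both are uniformly integrable. Hence
\[
L_n\le\BE\bigl[\bar r^2\min(1,n^{-1/2}\bar r)\bigr]+\BE\Bigl[\bar b^2\min\Bigl(1,\tbinom n2^{-1/2}|\bar b|\Bigr)\Bigr]\to0. \qedhere
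\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Rescale so that $\tr\Omega=1$. Here $\theta=0$, $g=0$ and $h(x,y)=x^Ty$. The nonzero $\lambda_k$ are the nonzero $\omega_k$, and $\|h\|_2=\|\Omega\|_F\ge p^{-1/2}$. Thus $|b(x,y)|\le C\sqrt p\,|x^Ty|/n$ and $r(x)^2\le Cp\,x^T\Omega x/n\le C|x|^2/n$. By symmetry and $|x^Ty|\le(|x|^2+|y|^2)/2$,
\[
\BE|S_1^TS_2|^3\le\BE\bigl[|S_1|^2(S_1^TS_2)^2\bigr]\le\|\Omega\|_{\op}\BE|S_1|^4\le C/p .
\]
Since $\psi(u)\le|u|^3$, we get $L_n\le C(n^{-1/2}+\sqrt p/n)\to0$. Apply parts (b) and (c) of Theorem~\ref{thm:main}, noting that $\max_k\omega_k/(n\sigma)\le Cp^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
We have $\BP(|X_1|\le\epsilon_n)\le(2\pi)^{-p/2}(2\epsilon_n)^p\le n^{-8}$. For limit statements we may therefore take the $S_i$ to be uniform on the unit sphere, with $\BE S_1=0$ and $\BV S_1=\BI_p/p$.

(a) The gradients $K_1(x,x)$ are $e^{2w^Tx}w$, $2(1+|x|^2)x$ and $0$. The values $K(0,0)$ are $1$, $0$ and $1$. This identifies the cases. By \eqref{eq:var}, $T_{K,n}\to\theta$ in probability, and the three values of $\theta$ are
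\[
(\BE e^{w^TS_1})^2-1>0,\qquad 1/p,\qquad \BE e^{-|S_1-S_2|^2}-1<0 .
\]

(b) The function $|x-y|^2$ and its gradient vanish on the diagonal, so the cases and the printed parameters are unchanged. We have $T_{\widetilde K,n}-T_{K,n}=2-2T_{D,n}$ and $\BE T_{D,n}^2=\binom n2^{-1}p^{-1}\to0$. Since $a_p\ge c\Delta\ge c$ and $|K_1(0,0)|\le1$, the claims would force both $T_{K,n}$ and $T_{\widetilde K,n}$ to tend to zero in probability.

(c) The mean is zero because $K(-x,-y)=-K(x,y)$. On the sphere $K=(\rho+2-2x^Ty)\,w^T(x+y)$, so $g(x)=(\rho+2-2/p)\,w^Tx$. Use Theorem~\ref{thm:main}(a) if $g\ne0$, and \eqref{eq:var} if $g=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
As in the delta method of \cite{HAO}, we compare with a polynomial statistic, namely
\[
T^\circ=\binom n2^{-1}\sum_{i<j}K^\circ(X_i/\Delta,X_j/\Delta)-K(0,0).
\]
Theorem~\ref{thm:main} applies to any iid vectors, in particular to $X_i/\Delta$. The mean of $T^\circ$ is $K(\nu,\nu)-K(0,0)$ and its variance is $\tau^2$. Its projections are
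\[
g=\Delta^{-1}v^T\Sigma^{1/2}Z_1,\qquad h=Z_1^TAZ_2,\qquad A=\Delta^{-2}\Sigma^{1/2}B\Sigma^{1/2}.
\]
Write $A=\sum_{k\le p}\lambda_kw_kw_k^T$ with orthonormal $w_k$, and take $\phi_k=w_k^TZ_1$ for $k\le p$. Condition (A1) gives $\|g\|_3\le C\|g\|_2$. Conditioning on $Z_1$ and then using Minkowski's inequality, it also gives
\[
\|h\|_3^2\le C\bigl\||AZ_1|^2\bigr\|_{3/2}\le C\sum_k\lambda_k^2\|w_k^TZ_1\|_3^2\le C\|h\|_2^2 .
\]
So \eqref{eq:UI} holds. Moreover $\|g\|_2$, $\|h\|_2$ and $\max_k|\lambda_k|$ are within constant factors of $|v|/\Delta$, $\|B\|_F/\Delta^2$ and $\|B\|_{\op}/\Delta^2$. Theorem~\ref{thm:main} now gives all the assertions for $T^\circ$.

It remains to show that $T_{K,n}-T^\circ=o_P(\tau)$. Put $z_i=(X_i-\mu)/\Delta$ and $e_i=S_i-X_i/\Delta$. By (A3), the difference is $o_P(\tau)$ plus the U-statistic with kernel
\[
R=v^T(e_1+e_2)+z_1^TBe_2+e_1^TBz_2+e_1^TBe_2 .
\]
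We have $\BE z_1=0$, $\|\BE z_1z_1^T\|_{\op}\le C/\Delta^2$, $\|\BE e_1e_1^T\|_{\op}=\kappa^2/\Delta^2$ and $|\BE e_1|\le\kappa/\Delta$. For independent vectors $y$ and $y'$,
\begin{equation}\label{eq:bil}
\BE(y^TBy')^2\le\|\BE yy^T\|_{\op}\,\|\BE y'y'^T\|_{\op}\,\|B\|_F^2 .
\end{equation}
Since $|v|\le C\sqrt n\,\Delta\tau$ and $\|B\|_F\le Cn\Delta^2\tau$, for $\kappa\le1$ these facts give
\[
|\BE R|\le C(\sqrt n\,\kappa+n\kappa^2)\tau,\qquad\|R\|_2\le Cn\kappa\tau .
\]
By \eqref{eq:var}, the standard deviation of the U-statistic is at most $C\sqrt n\,\kappa\tau$. By (A2), its mean and standard deviation are both $o(\tau)$.
\end{proof}

\begin{proof}[Details for Examples~\ref{ex:lin} and~\ref{ex:poly}]
Condition (A1) is clear. The norm $D$ satisfies $D(x)\ge|x|$, and has Lipschitz constant $\Lambda=\sqrt p$ for $\ell_1$ and $\Lambda=1$ for $\ell_2$. In both cases
\[
q:=\Delta/\Lambda\ge\BE|X_1|_1/\sqrt p\ge c\sqrt p,\qquad\text{and so}\qquad \Delta\le Cq^2 .
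\]
A $1$-Lipschitz function of a standard normal vector differs from its mean by more than $t$ with probability at most $2e^{-t^2/2}$ \cite[Theorem 5.6]{BLM}. Thus $J=D(X_1)/\Delta-1$ satisfies $\BP(|J|>t)\le2e^{-cq^2t^2}$, and $\|J\|_4\le C/q$.

For large $n$ we have $\Delta/2>\epsilon_n$. On $\{J\ge-1/2\}$ we then have $|w^T(\Delta S_1-X_1)|\le2|J|\,|w^TX_1|$. On the complement, $|\Delta S_1-X_1|\le\Delta$. By Cauchy--Schwarz,
\[
\kappa\le C(1+|\mu|)/q+Cq^2e^{-cq^2}\le C(1+|\mu|)/\sqrt p ,
\]
which proves (A2). For the linear kernel (A3) is trivial.

For the polynomial kernel put $P(t)=(t+a_0)^{b_0}$ and $t_0=|\nu|^2$. Note that $|S_i|\le1$ and $|\nu|\le1$. We have $v=P'(t_0)\nu$ and $B=P'(t_0)\BI_p+P''(t_0)\nu\nu^T$, with $P'(t_0)\ge c$ and $P''(t_0)\ge0$. Hence
\[
\tau\ge c\Bigl(\frac{|\nu|}{\Delta\sqrt n}+\frac{\sqrt p}{n\Delta^2}\Bigr).
\]
Let $y_i=S_i-\nu=z_i+e_i$, so that $\|\BE y_1y_1^T\|_{\op}\le C/\Delta^2$. With $u=S_1^TS_2-t_0=\nu^T(y_1+y_2)+y_1^Ty_2$,
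\[
(K-K^\circ)(S_1,S_2)=\bigl[P(t_0+u)-P(t_0)-P'(t_0)u\bigr]-P''(t_0)(\nu^Ty_1)(\nu^Ty_2).
\]
The bracket is at most $Cu^2$ in absolute value, because $P''$ is bounded on $[-1,1]$. By \eqref{eq:bil} with the identity matrix,
\[
\BE|(K-K^\circ)(S_1,S_2)|\le C\Bigl(\frac{|\nu|^2}{\Delta^2}+\frac p{\Delta^4}\Bigr)\le C\Bigl(\frac{\sqrt n}\Delta+\frac{n\sqrt p}{\Delta^2}\Bigr)\tau .
\]
This is $o(\tau)$ when $n\sqrt p=o(\Delta^2)$. The last two claims of Example~\ref{ex:poly} follow from $\Delta\ge c\Lambda\sqrt p$ and $n=o(p)$.
\end{proof}

\end{document}
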